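# Inclusion Certificates and Dimension Bounds for Individual Convexification

Claude

*Autonomous unpublished manuscript*

## Abstract

A system of equations $z_i=f_i(x)$ is commonly relaxed by placing each $z_i$ between the convex and concave envelopes of $f_i$. We ask how many nonaffine functions can be treated in this way if the relaxation is to be exact, that is, equal to the convex hull of the system. For continuous functions on a compact subset of $\mathbb R^n$, we show that there can be at most $n$. If the convex hull of the domain is strictly convex, there can be at most $1+\log_2 n$. The maximum is exactly $\lfloor\log_2 n\rfloor$ for continuous functions on the unit sphere and exactly $\lfloor\log_2(n+1)\rfloor$ for polynomials on the unit ball.

On a convex body, polynomials reach the bound $n$ only if, up to affine coordinates and affine terms, they are univariate functions of distinct variables on a box. For multilinear functions on a box the maximum is $n-1$, and up to affine terms it is reached only by bilinear terms along a spanning tree. We deduce which collections of monomials are relaxed exactly over an arbitrary full-dimensional box. For epigraphs of continuous functions on a compact set, where the number of functions is not limited, we show that exactness is decided by subcollections of $n+1$ functions.

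## 1 Introduction

Relaxations for nonconvex programs are usually built one term at a time [8]. A variable $z_i$ is introduced for each nonlinear term $f_i(x)$, and the equation $z_i=f_i(x)$ is replaced with convex constraints. At best, these constraints place $z_i$ between the two envelopes of $f_i$. We call $f_1,\dots,f_m$ *exact* if the resulting set is the convex hull of their joint graph. For an exact collection, nothing is gained by convexifying the terms together. For other collections, stronger relaxations can be derived from envelopes of linear combinations [1, 6] or from finite sets of generating points [18].

Tawarmalani [15] compares individual and simultaneous convexification through *inclusion certificates*, which are probability measures on the domain with a prescribed mean. He shows that the individual convex envelopes describe the hull of the joint epigraph whenever, at each point, one certificate attains all of them. This applies, for instance, to any number of submodular functions on $\{0,1\}^n$. Related conditions under which envelopes add appear in [9, 12, 14].

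Graphs require more. A single certificate cannot attain both envelopes of a nonaffine function at an interior point. An exact collection of $m$ nonaffine functions therefore needs $2^m$ certificates there, one for each way of choosing an envelope of every function. How large can $m$ be?

The closest results we know concern multilinear monomials on the unit cube. Bilinear terms are exact if and only if their graph is a forest [11], and multilinear monomials are exact if and only if their hypergraph is Berge-acyclic [3, 4]. The size of the relaxation gap is studied in [2, 7]. Beyond monomials, however, acyclicity is not necessary. The functions $x_3(x_1+x_2)$ and $x_4(x_1+x_2)$ are exact on $[-1,1]^4$. Indeed, whatever signs are attached to them, reflecting $x_3$ or $x_4$ makes both submodular, so that [15] applies. The domain need not be a product either: we will see that $x_1^2+x_3^2$ and $x_2^2+x_3^2$ are exact on the unit ball of $\mathbb R^3$. We are not aware of an earlier bound on $m$ for general functions or domains.

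This paper proves the following sharp bounds.

| Domain in $\mathbb R^n$ | Nonaffine functions | Largest exact collection |
|---|---|---|
| any compact set | continuous | at most $n$, attained on a box |
| box | multilinear | $n-1$ |
| unit ball | polynomial | $\lfloor\log_2(n+1)\rfloor$ |
| unit sphere | continuous | $\lfloor\log_2 n\rfloor$ |

In Section 2.1, we show that exactness passes to the cells on which an envelope is affine, and deduce that each function uses up a dimension. In Section 2.2, we show that on a strictly convex domain each function uses up half of the remaining dimensions. In Section 3.1, we classify the polynomial collections on convex bodies with $m=n$. In Section 3.2, we classify the multilinear collections on boxes with $m=n-1$. We also extend the theorem of [3, 4] to higher powers and arbitrary boxes, and the lower bound of [2] to arbitrary multilinear functions. Section 4 returns to epigraphs.

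## 2 Exact Collections of Functions

### 2.1 Theoretical Framework

We write $\operatorname{conv}$, $\operatorname{aff}$, $\operatorname{ri}$ and $\operatorname{extr}$ for the convex hull, affine hull, relative interior and set of extreme points. Throughout, $P$ is a nonempty compact set, $C=\operatorname{conv}(P)$, and $n=\dim C$. We identify $\operatorname{aff}(C)$ with $\mathbb R^n$ and take $\operatorname{int}(C)$ and $\partial C$ in this space. In particular, $\partial C=\emptyset$ when $n=0$. Boxes and convex bodies are compact and full-dimensional.

Let $F=(f_1,\dots,f_m):P\to\mathbb R^m$ be continuous. We denote the convex and concave envelopes of $f_i$ over $C$ by $f_i^-$ and $f_i^+$. The convex hull of the graph of $f_i$ is compact, so $f_i^-$ is lower semicontinuous and $f_i^+$ is upper semicontinuous. The *width* $w_i=f_i^+-f_i^-$ is nonnegative, concave and upper semicontinuous. It vanishes identically exactly when $f_i$ is *affine*, meaning the restriction of an affine function to $P$. Therefore,

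$$w_i=0\text{ on }\operatorname{extr}(C),\qquad w_i>0\text{ on }\operatorname{int}(C)\text{ if }f_i\text{ is nonaffine}.\tag{1}$$

Let
$$S^P=\{(x,F(x))\mid x\in P\},\qquad R^P=\{(x,z)\mid x\in C,\ f_i^-(x)\le z_i\le f_i^+(x)\ \forall i\}.$$

**Definition 2.1.** *The collection $F$ is exact on $P$ if $\operatorname{conv}(S^P)=R^P$.*

Exactness is preserved by passing to a subcollection, by adding affine functions, and by multiplying functions by nonzero scalars.

A *pattern* $\sigma$ assigns a sign $\sigma_i\in\{-,+\}$ to each $i$ in a set $J\subseteq\{1,\dots,m\}$. It is *full* if $J=\{1,\dots,m\}$. We write $f^\sigma=(f_i^{\sigma_i})_{i\in J}$. As in [15], a certificate at $x$ is a finitely supported probability measure on $P$ with mean $x$. The slice of $R^P$ at $x$ is a product of intervals with corners $f^\sigma(x)$. Thus $F$ is exact if and only if, for each $x\in C$ and each full $\sigma$, some certificate at $x$ gives $F$ the expected value $f^\sigma(x)$.

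The *$\sigma$-cell* $E_\sigma(x)$ is the union of $\{x\}$ and all segments in $C$ that contain $x$ in their relative interior and on which $f^\sigma$ is affine. Let $L_\sigma(x)$ be the linear span of $E_\sigma(x)-x$. If $\sigma$ only assigns the sign $s$ to $i$, we write $E_i^s(x)$ and $L_i^s(x)$, and speak of a cell of $f_i^s$, or of $f_i$. The cells of the empty pattern are the nonempty faces of $C$.

A cell is *interior* if it meets $\operatorname{int}(C)$, in which case its relative interior lies in $\operatorname{int}(C)$. A point $x$ is a *$\sigma$-node* if $E_\sigma(x)=\{x\}$. Cells and nodes extend the polyhedral subdivisions of [16] and the generating sets of [12, 17] to several envelopes.

**Lemma 2.2.** *Let $\sigma$ be a pattern on $J$ and let $x\in C$.*

1. *$E_\sigma(x)$ is compact and convex, $x\in\operatorname{ri}E_\sigma(x)$, and $f^\sigma$ is affine on $E_\sigma(x)$.*
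2. *If $y\in E_\sigma(x)$, then $E_\sigma(y)$ is the smallest face of $E_\sigma(x)$ containing $y$. In particular, the extreme points of a $\sigma$-cell are $\sigma$-nodes.*
3. *If $J\ne\emptyset$, then $L_\sigma(x)=\bigcap_{i\in J}L_i^{\sigma_i}(x)$.*
4. *If $\sigma$ is full, $x$ is a $\sigma$-node, and $(x,f^\sigma(x))\in\operatorname{conv}(S^P)$, then $x\in P$ and $F(x)=f^\sigma(x)$.*

*Proof.* Let $R_J$ be the projection of $R^P$ to the variables $(x,z_J)$, and let $G$ be its smallest face containing $p=(x,f^\sigma(x))$. Then $G$ is compact, $p\in\operatorname{ri}G$, and $G$ is the union of $\{p\}$ and the segments of $R_J$ with $p$ in their relative interior; see Section 18 of [13].

On such a segment, the slack in the bound on $z_i$ selected by $\sigma_i$ is concave, nonnegative, and zero at $p$. It is therefore zero throughout. Hence these segments are exactly the lifts, by $y\mapsto(y,f^\sigma(y))$, of the segments that define $E_\sigma(x)$. It follows that projection is an affine isomorphism from $G$ onto $E_\sigma(x)$, which proves the first two statements.

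The third statement holds because $d\in L_\sigma(x)$ exactly when $[x-\epsilon d,x+\epsilon d]\subseteq C$ and $f^\sigma$ is affine on this segment for some $\epsilon>0$. In the fourth, $p$ is extreme in $R^P$, and hence in $\operatorname{conv}(S^P)$, so $p\in S^P$. □

The next result is our main tool.

**Lemma 2.3.** *Let $F$ be exact, let $\sigma$ be a pattern on $J$, and let $E$ be a $\sigma$-cell. Then $\operatorname{conv}(P\cap E)=E$. The restrictions of $f_j$, $j\notin J$, to $P\cap E$ form an exact collection, and their envelopes are $f_j^\pm|_E$. The $\tau$-cell of $y\in E$ for this collection is $E_{\sigma\cup\tau}(y)$. If $E$ is interior, then each nonaffine $f_j$, $j\notin J$, remains nonaffine.*

*Proof.* Let $y\in E$ and let $\rho$ be a full pattern extending $\sigma$. Then $E_\rho(y)\subseteq E_\sigma(y)\subseteq E$. By Lemma 2.2 and exactness, the extreme points of $E_\rho(y)$ belong to $P\cap E$, and $F=f^\rho$ at these points. Since $f^\rho$ is affine on $E_\rho(y)$, we obtain $(y,f^\rho(y))\in\operatorname{conv}(S^{P\cap E})$.

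The signs of $\rho$ outside $J$ are arbitrary. Therefore, the convex hull of the graph of $(f_j)_{j\notin J}$ over $P\cap E$ contains
$$\{(y,z)\mid y\in E,\ f_j^-(y)\le z_j\le f_j^+(y)\ \forall j\notin J\}.$$
This set is convex and contains that graph, so equality holds. This proves the claims about $E$, exactness and the envelopes.

A segment that has $y$ in its relative interior lies in $E$ if and only if it lies in $C$ and $f^\sigma$ is affine on it. This gives the claim about cells. The last claim follows from (1). □

**Lemma 2.4.** *If $f_i$ is nonaffine, then at least one of its envelopes is not affine on $C$. Each interior cell of such an envelope contains an interior cell of the same envelope with dimension less than $n$.*

*Proof.* If both envelopes are affine, then $w_i$ is affine and vanishes on $\operatorname{extr}(C)$, so $f_i$ is affine. Now let $E$ be an $n$-dimensional cell of an envelope that is not affine. Then $E\ne C$, so the boundary of $E$ contains a point of $\operatorname{int}(C)$. The cell of this point is a proper face of $E$. □

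**Theorem 2.5.** *Let $f_1,\dots,f_m$ be continuous, nonaffine and exact on a compact set $P$ whose convex hull $C$ has dimension $n$. Then $m\le n$. If $P\subseteq\partial C$, then $m\le n-1$.*

*Proof.* We use induction on $m$. For $m=0$, we only need to note that $P\subseteq\partial C$ forces $n\ge1$. For $m\ge1$, Lemma 2.4 gives an interior cell $E$ of $f_1$ with $\dim E\le n-1$. By Lemma 2.3, the functions $f_2,\dots,f_m$ are nonaffine and exact on $P\cap E$. Hence $m-1\le\dim E$. If $P\subseteq\partial C$, then $P$ misses $\operatorname{ri}E$, and so $m-1\le\dim E-1$. □

**Remark 2.6.** *Convexifying the functions in disjoint groups does not avoid the bound. Suppose that the hulls of the graphs of the groups together describe $\operatorname{conv}(S^P)$. By projection, any choice of one function from each group is exact. Therefore, at most $n$ groups contain a nonaffine function.*

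We record two further consequences of these lemmas. Let $F$ be exact, and let $V$ be the set of points of $\operatorname{int}(C)$ that are nodes for some full pattern. For an interior cell $E$ of $f_i^s$, let $V(E)\subseteq\operatorname{ri}E$ be the corresponding set for the restricted collection of Lemma 2.3. Then
$$V(E)\subseteq V\qquad\text{and}\qquad f_i=f_i^s\ \text{ on }V(E).\tag{2}$$
Also, if $E$ has the smallest dimension among the interior cells of $f_i$, then none of its proper faces is interior. Hence
$$E\setminus\operatorname{ri}E\subseteq\partial C.\tag{3}$$

### 2.2 Strictly Convex Domains

We call $C$ *strictly convex* if every point of $\partial C$ is extreme. On such a set, we will find a point at which the cells of the two envelopes of $f_1$ have no common direction. One of these cells then has dimension at most $n/2$.

We use two standard facts. First, if $\varphi$ is bounded and lower semicontinuous on a compact set, then $\varphi-\langle q,\cdot\rangle$ has a unique minimizer for almost every $q$. Indeed, every minimizer is a subgradient at $q$ of the conjugate of $\varphi$, which is differentiable almost everywhere by Theorem 25.5 in [13].

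Second, call a subset of a relatively open convex set $A$ *determining* if the only real-analytic function on $A$ that vanishes on the subset is zero. A subset that is not Lebesgue null in $A$ is determining [10].

**Theorem 2.7.** *Let $m\ge 1$ and let $f_1,\dots,f_m$ be continuous, nonaffine and exact on $P$. Assume that $C$ is strictly convex. Then:*

1. *$n\ge2^{m-1}$.*
2. *If $P=\partial C$, then $n\ge2^m$.*
3. *If $P=C$ and each $f_i$ is real-analytic on $\operatorname{int}(C)$, then $n\ge2^m-1$.*

*Proof.* First, we establish the halving step. The width $w_1$ is zero on $\partial C$ and positive in the interior. For a suitable small $p$, the function $w_1+\langle p,\cdot\rangle$ therefore has a unique maximizer $x$, and $x\in\operatorname{int}(C)$. By uniqueness, $w_1$ is not affine on any segment centered at $x$. Hence
$$L_1^-(x)\cap L_1^+(x)=\{0\}.\tag{4}$$
Let $d$ be the smallest dimension of an interior cell of $f_1$. By (4), $n\ge2d$. By (3), an interior cell of dimension $d$ is strictly convex, and by Lemma 2.3 it carries an exact collection of $m-1$ nonaffine functions. The additional hypotheses in statements 2 and 3 also pass to this collection. Statements 1 and 2 now follow by induction, with the case $m=1$ given by Theorem 2.5.

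Second, we prove statement 3 by induction, together with the following claim: *if $n=2^m-1$, then $V$ is determining for $\operatorname{int}(C)$.* We start at $m=0$, where both assertions are immediate.

Let $m\ge1$ and $k=2^{m-1}-1$. The induction hypothesis gives $d\ge k$. If $E$ is an interior cell of $f_1^s$ with dimension exactly $k$, it also shows that $V(E)$ is determining for $\operatorname{ri}E$. Let $h$ be any analytic function on $\operatorname{int}(C)$ that vanishes on $V$. Since $f_1^s$ is affine on $E$, it follows from (2) that
$$f_1=f_1^s\ \text{ and }\ h=0\ \text{ on }\operatorname{ri}E,\qquad\text{for each interior cell }E\text{ of }f_1^s\text{ with }\dim E=k.\tag{5}$$
Because $f_1^-(x)<f_1^+(x)$, the two cells at $x$ cannot both have dimension $k$. By (4), $n\ge2k+1=2^m-1$.

It remains to show that $h=0$ when $n=2k+1$. In this case one of the cells at $x$ has dimension $k+1$. Replacing $f_1$ with $-f_1$ if necessary, we assume that it is $E^+=E_1^+(x)$. Let
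$$A=\operatorname{ri}E^+,\qquad L=L_1^+(x),\qquad T=\{y\in A\mid L_1^-(y)\cap L=\{0\}\}.$$
For $y\in T$, we have $k\le\dim L_1^-(y)\le n-\dim L=k$. Thus $\mathbb R^n=L\oplus L_1^-(y)$, and (5) applies to $E_1^-(y)$.

Third, we show that $T$ is determining for $A$. Since $f_1^+$ is affine on $E^+$, there is a $q^0\in L$ such that $x$ is the unique minimizer of $f_1^--\langle q^0,\cdot\rangle$ over $E^+$. By lower semicontinuity and compactness, the minimizers of $f_1^--\langle q,\cdot\rangle$ over $E^+$ lie in $A$ for all $q\in L$ near $q^0$.

For almost every such $q$, the minimizer $y$ is unique, and so $y\in T$. By (5), $f_1(y)=f_1^-(y)$. Since $f_1\ge f_1^-$, the point $y$ also minimizes $f_1-\langle q,\cdot\rangle$ over $A$, whence $q=\nabla(f_1|_A)(y)$. The smooth map $\nabla(f_1|_A):A\to L$ therefore sends $T$ to a set that is not null. It follows that $T$ is not null in $A$.

Finally, we show by induction on $r$ that the derivative $D^rh$ vanishes on $A$. For $r=0$, this holds because $h$ vanishes on $T$. Let $r\ge1$ and $y\in T$. The value $D^rh(y)[d_1,\dots,d_r]$ is zero if some $d_j$ lies in $L$, because $D^{r-1}h$ vanishes on $A$. It is also zero if every $d_j$ lies in $L_1^-(y)$, by (5). These subspaces span $\mathbb R^n$, so $D^rh$ vanishes on $T$, and hence on $A$. All derivatives of $h$ thus vanish at $x$, and $h=0$. □

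Statements 2 and 3 are sharp for every $m$, already for quadratic functions.

**Example 2.8.** Let $C$ be the unit ball of $\mathbb R^n$. Choose $a^1,\dots,a^n\in\{0,1\}^m$ and define
$$F(x)=\sum_{k=1}^n x_k^2\,a^k,\qquad \delta(x)=1-\|x\|^2.$$
Each $f_i$ is convex and each $f_i+\delta$ is concave. Hence
$$Q=\{(x,z)\mid x\in C,\ f_i(x)\le z_i\le f_i(x)+\delta(x)\ \forall i\}$$
is a convex set containing the graph of $F$.

Let $\mu_k(x)$ be the certificate at $x$ that keeps all coordinates other than $x_k$ and replaces $x_k$ with $\pm\sqrt{x_k^2+\delta(x)}$. It is supported on the sphere, and it gives $F$ the expected value $F(x)+\delta(x)a^k$.

If $n\ge2^m$, we may let the $a^k$ run through all of $\{0,1\}^m$. These certificates then reach every corner of every slice of $Q$, so $\operatorname{conv}(S^{\partial C})=Q$. On the ball, the Dirac measure supplies the corner $F(x)$, and the $2^m-1$ nonzero vectors suffice. In both cases $F$ is exact, and every $f_i$ is nonaffine because $w_i=\delta$. Together with Theorem 2.7, this proves the last two rows of the table in Section 1. □

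## 3 Extremal Collections

The functions $x_1^2,\dots,x_n^2$ are exact on a box, since their joint graph is a Cartesian product. We now study equality in Theorem 2.5.

Let $F$ be an exact collection of nonaffine functions with $m=n$, or with $m=n-1$ and $P\subseteq\partial C$. By Lemma 2.3 and Theorem 2.5, every interior cell of every $f_i$ has dimension at least $n-1$. We call those of dimension $n-1$ *walls*. Each $f_i$ has a wall by Lemma 2.4.

By (3), a wall $W$ satisfies $W\cap\operatorname{int}(C)=\operatorname{ri}W$. This set is both open and closed in the connected set $\operatorname{aff}(W)\cap\operatorname{int}(C)$, so $W=C\cap\operatorname{aff}(W)$. By Lemma 2.2, distinct walls of the same envelope do not meet in $\operatorname{int}(C)$. An envelope is locally affine at each interior point that lies on none of its walls.

### 3.1 Polynomials over Convex Bodies

**Theorem 3.1.** *Let $C\subset\mathbb R^n$ be a convex body and let $f_1,\dots,f_n$ be nonaffine polynomials. They are exact on $C$ if and only if there are affine coordinates in which $C=[0,1]^n$ and each $f_i$ is the sum of a polynomial in $x_i$ and an affine function.*

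*Proof.* The condition is sufficient because, once the affine terms are removed, the joint graph is a Cartesian product. We assume exactness and prove necessity.

First, we show by induction on $n$ that no nonzero polynomial vanishes on $V$. The case $n=0$ is immediate. Let $W$ be a wall of $f_i^s$, and assume by symmetry that $s=-$. The restricted collection on $W$ consists of $n-1$ nonaffine polynomials in dimension $n-1$. By induction, a polynomial that vanishes on $V(W)$ vanishes on $\operatorname{aff}(W)$. Therefore, (2) gives $f_i=f_i^-$ on $W$.

Fix $y\in\operatorname{ri}W$. Any affine function that supports $f_i^-$ at $y$ also supports $f_i$ there. It must therefore be the tangent function of $f_i$ at $y$, which we denote by $\ell_W$. Since $f_i^-$ is affine on $W$, the function $f_i-\ell_W$ vanishes on $W$. It is also nonnegative on $C$, so its gradient vanishes on $\operatorname{ri}W$. As $f_i$ is a polynomial,
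$$f_i=\ell_W\quad\text{and}\quad\nabla f_i=\nabla\ell_W\qquad\text{on }\operatorname{aff}(W).\tag{6}$$

Suppose that $f_i^-$ has only finitely many walls. Then a small ball around $y$ meets none of them except $W$, and $f_i^-$ is affine on each half of this ball. Both affine pieces support $f_i^-$ at $y$, so both equal $\ell_W$. This contradicts $\dim E_i^-(y)=n-1$. Thus each $f_i$ has infinitely many walls. A polynomial that vanishes on $V$ vanishes on all their hyperplanes, and so is zero. This completes the induction.

Second, we show that all walls of $f_i$ are parallel. Suppose that $W$ and $W'$ are not. Their hyperplanes meet, so $\ell_W=\ell_{W'}$ by (6). The hyperplane of any other wall meets one of these two, so that wall has the same tangent function. Then $f_i-\ell_W$ vanishes on infinitely many hyperplanes, which is impossible for a nonaffine polynomial.

Let $a_i$ be the common normal of the walls of $f_i$. For $d\perp a_i$, (6) shows that $\partial_d\nabla f_i$ vanishes on infinitely many hyperplanes. Hence $\partial_df_i$ is constant. After subtracting a linear function, we have $f_i(x)=\phi_i(\langle a_i,x\rangle)$ with $\deg\phi_i\ge2$. Moreover, $L_i^\pm(y)\supseteq a_i^\perp$ at every interior point $y$. Since $V\ne\emptyset$, Lemma 2.2 gives $\bigcap_i a_i^\perp=\{0\}$. We may therefore choose coordinates so that $f_i(x)=\phi_i(x_i)$ for all $i$.

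Third, we show that $C$ is a polytope. Let $[l_i,u_i]$ be the range of $x_i$ on $C$. If an envelope of $f_i$ is an affine function $\ell_i$, then every $y\in\operatorname{extr}(C)$ satisfies $\phi_i(y_i)=\ell_i(y)$.

Otherwise, by Lemma 2.4, each interior cell of either envelope contains a wall of that envelope. The envelope is affine on the cell and constant on the wall, so on the cell it depends only on $x_i$. For $l_i<t<u_i$, the width $w_i$ is then locally constant, and hence constant, on the slice $\{x\in\operatorname{int}(C)\mid x_i=t\}$. This constant is positive. By upper semicontinuity, $w_i$ is positive on the closure $\{x\in C\mid x_i=t\}$. It follows from (1) that every $y\in\operatorname{extr}(C)$ satisfies $(y_i-l_i)(y_i-u_i)=0$.

In either case, there is a $d_i\ge2$ such that $y_i^{d_i}$ agrees on $\operatorname{extr}(C)$ with a polynomial of smaller total degree. The polynomial functions on $\operatorname{extr}(C)$ are therefore spanned by the monomials with degree less than $d_i$ in each $y_i$. There are finitely many of these, so $\operatorname{extr}(C)$ is finite.

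Finally, Lemma 2.3 and Theorem 2.5 show that at most one $f_i$ is nonaffine on any edge of $C$. Thus every edge is parallel to a coordinate axis, and the tangent cone at each vertex is an orthant. Each vertex is then a corner of $\prod_i[l_i,u_i]$, and its edges lead to all $n$ adjacent corners. It follows that $C$ is this box. □

In Theorem 3.1, polynomials cannot be replaced by functions that are analytic in the interior.

**Example 3.2.** Let $C=\{(x_0,\dots,x_n)\ge0\mid\sum_jx_j=1\}$. For $i=1,\dots,n$, let $f_i=x_0x_i/(x_0+x_i)$, extended by continuity. These functions are nonnegative, concave, positively homogeneous, and zero at the vertices. Hence $f_i^+=f_i$ and $f_i^-=0$.

Given $x$ and a full pattern $\sigma$, write $x=x'+x''$, where $x'$ keeps $x_0$ and the coordinates with $\sigma_i=+$, and $x''$ keeps the rest. Then $F(x')+F(x'')=f^\sigma(x)$. Rescaling the nonzero summands to lie in $C$ gives a certificate attaining $f^\sigma(x)$. Thus these $n$ functions are exact on a simplex. □

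### 3.2 Multilinear Functions and Monomials

A function is *multilinear* if it is affine in each variable separately. Let $I_i$ be the set of variables on which $f_i$ depends. A *Berge cycle* consists of $r\ge2$ distinct indices $i_1,\dots,i_r$ and distinct variables $j_1,\dots,j_r$ with $j_t,j_{t+1}\in I_{i_t}$, where $j_{r+1}=j_1$.

We begin with a sufficient condition. It is an iteration of the gluing argument in Corollary 3.10 of [15]; see also [12].

**Lemma 3.3.** *Let $F$ be continuous on a box. If there is no Berge cycle and each $f_i$ is affine in every variable that it shares with another function, then $F$ is exact.*

*Proof.* Fix $x$ and a full pattern $\sigma$. For each $i$, choose a certificate in the variables $I_i$ that attains $f_i^{\sigma_i}(x)$. For each shared variable in turn, split every atom between the two bounds of that variable. This preserves the mean and the expected value of $f_i$. The law of each shared variable is now determined by $x$.

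Since there is no Berge cycle, the functions can be ordered so that each shares at most one variable with its predecessors taken together. Join the certificates in this order, making each conditionally independent of the earlier ones given that variable. Leave unused variables at their values in $x$. The resulting certificate attains $f^\sigma(x)$. □

**Theorem 3.4.** *An exact collection of nonaffine multilinear functions on a box in $\mathbb R^n$ has at most $n-1$ members. A collection of $n-1$ such functions is exact if and only if each has the form $c_ix_{j_i}x_{k_i}+\ell_i(x)$, where $c_i\ne0$, $\ell_i$ is affine, and the pairs $\{j_i,k_i\}$ are the edges of a spanning tree on $\{1,\dots,n\}$.*

*Proof.* We may assume that the box is $[-1,1]^n$. By Corollary 2.7 in [15], the convex hull of a multilinear graph over the box is generated by the vertices of the box. We may therefore take $P=\{-1,1\}^n$. The bound then follows from Theorem 2.5, and trees are exact by Lemma 3.3. Now assume that $m=n-1$ and that $F$ is exact.

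First, we show that each wall $W$ of $f_i$ contains the origin. Apply Lemmas 2.3 and 2.4 to the other $n-2$ functions, one at a time. This gives an interior cell of a full pattern that lies in $W$ and has dimension at most one. Its extreme points belong to $P$. The cell is thus a main diagonal of the cube, and it contains the origin.

Consequently, each envelope has at most one wall. Since the envelopes are polyhedral,
$$f_i^-(x)=\ell^-(x)+|\langle a,x\rangle|,\qquad f_i^+(x)=\ell^+(x)-|\langle b,x\rangle|$$
for some affine $\ell^\pm$ and some $a,b\in\mathbb R^n$. Both envelopes are affine on each edge of the cube, and so are the two absolute values.

Second, we determine the support of $a$. The envelopes agree on $P$. Averaging this identity at $x$ and $-x$ gives $|\langle a,x\rangle|+|\langle b,x\rangle|=c$ on $P$, where $c=w_i(0)>0$. With $u=a+b$ and $v=a-b$, this reads
$$\max\{|\langle u,x\rangle|,|\langle v,x\rangle|\}=c\qquad\forall x\in P.$$
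Let $P_u$ and $P_v$ be the sets of vertices at which the respective terms equal $c$. If $P_u$ is nonempty, then $c=\|u\|_1$ and $P_u$ contains a fraction $2^{1-|\operatorname{supp}u|}$ of the vertices. The same holds for $v$. Since $P_u\cup P_v=P$, there are two cases.

- Both fractions are $\frac12$. Then $P_u$ and $P_v$ are complementary, and each is obtained by fixing the product of two coordinates. Hence $u$ and $v$ have the same two-element support.
- One fraction is $1$. Replacing $b$ with $-b$ if necessary, we have $\langle u,x\rangle=\pm c\,x_j$ for some $j$. At a vertex, each of $\langle a,x\rangle$ and $\langle b,x\rangle$ is zero or has the sign of $\langle u,x\rangle$. Their absolute values are affine on each edge in direction $j$, so each vanishes at an end of that edge. They vanish at different ends because $c>0$. Hence $P_v=P$, and $v$ also has a one-element support.

In both cases, $a=(u+v)/2$ has at most two nonzero entries. A multilinear function is determined by its values on $P$, so $f_i$ has the stated form.

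Finally, a cycle of length $r\ge2$ among the pairs would give $r$ exact nonaffine multilinear functions on an $r$-dimensional face. This contradicts the first statement. The $n-1$ pairs therefore form a spanning tree. □

The next result is due to [3, 4] in the case of multilinear monomials on $[0,1]^n$.

**Corollary 3.5.** *Let $f_1,\dots,f_m$ be monomials with nonnegative integer exponents and degree at least two, and let $C$ be any box. The monomials are exact on $C$ if and only if there is no Berge cycle and every variable that occurs in more than one monomial has exponent one wherever it occurs.*

*Proof.* Sufficiency follows from Lemma 3.3. For necessity, note that each variable has a nonzero bound. Fixing variables at such bounds preserves exactness by Lemma 2.3, and it replaces each monomial with a nonzero multiple of its remaining factors.

Suppose that $x_1$ has exponent at least two in $f_1$ and also occurs in $f_2$. If $f_2$ involves no other variable, we obtain two exact nonaffine functions on an edge, contrary to Theorem 2.5. If $f_2$ also involves $x_2$, we restrict both functions to a rectangle in $(x_1,x_2)$. Theorem 3.1 then forces $\partial_1\partial_2f_2=0$ on the rectangle, which is false. Thus shared variables have exponent one.

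Given a Berge cycle of length $r$, fix all variables outside it. We obtain $r$ exact nonaffine multilinear functions of $r$ variables, contrary to Theorem 3.4. □

When $m$ is much larger than $n$, the loss of exactness is substantial. For $g=\sum_ic_if_i$, individual convexification leaves an interval of length $\sum_i|c_i|w_i(x)$ for the value of $g$ at $x$. Simultaneous convexification leaves one of length $g^+(x)-g^-(x)$. Boland et al. [2] compare these lengths for the complete set of bilinear terms by choosing random signs. After a normalization, their argument applies to every multilinear collection.

**Proposition 3.6.** *Let $f_1,\dots,f_m$ be nonaffine multilinear functions on a box in $\mathbb R^n$ with center $x^0$. Some combination $g=\sum_ic_if_i$ satisfies*
$$\sum_{i=1}^m|c_i|w_i(x^0)=m\qquad\text{and}\qquad g^+(x^0)-g^-(x^0)\le\sqrt{8m(n+1)}.$$

*Proof.* Scale the functions so that $w_i(x^0)=1$, and let $\ell_i$ be an affine function supporting $f_i^-$ at $x^0$. The function $f_i^+-\ell_i$ is concave, nonnegative, and equal to one at the center. By central symmetry, it is at most two on the box. Hence $g_i=f_i-\ell_i-1$ takes values in $[-1,1]$.

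Choose independent uniform signs $c_i$ and let $t=\sqrt{2m(n+1)}$. At each vertex $v$, Hoeffding's inequality [5] gives
$$\Pr\Big(\Big|\sum_ic_ig_i(v)\Big|\ge t\Big)\le2e^{-t^2/(2m)}=2e^{-(n+1)}.$$
Since $2^{n+1}e^{-(n+1)}<1$, some choice of signs makes $|\sum_ic_ig_i|\le t$ at all vertices, and hence on the box. As $g$ differs from this sum by an affine function, $g^+-g^-\le2t$. □

The ratio of order $\sqrt{m/n}$ cannot be improved for $n\le m\le\binom n2$. Let $r=\min\{n,\lceil4m/n\rceil+1\}$ and form $\lfloor n/r\rfloor$ disjoint blocks of $r$ variables. The blocks contain at least $m$ distinct bilinear terms. By Theorem 2 in [2], the first length is at most $600\sqrt r$ times the second for any bilinear function on $[0,1]^r$. Both lengths add over disjoint blocks.

## 4 Graphs vs. Epigraphs

We call $F$ *exact from below* if
$$\operatorname{conv}\{(x,z)\mid x\in P,\ z\ge F(x)\}=\{(x,z)\mid x\in C,\ z_i\ge f_i^-(x)\ \forall i\}.$$
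Equivalently, at each point of $C$ one certificate attains all the convex envelopes. Any number of convex functions on a convex body have this property, so the dimension no longer limits $m$. It does limit the size of a smallest obstruction.

**Theorem 4.1.** *Let $n\ge1$ and let $F$ be continuous on $P$. If every subcollection of at most $n+1$ functions is exact from below, then so is $F$. The number $n+1$ cannot be reduced, even for quadratic functions on a ball.*

*Proof.* Let $\sigma=(-,\dots,-)$. We claim that $F$ is exact from below if and only if every $\sigma$-node $x$ lies in $P$ and satisfies $F(x)=f^\sigma(x)$. Necessity is the last statement of Lemma 2.2. For sufficiency, write a given point as a convex combination of the extreme points of its $\sigma$-cell. These are nodes, and $f^\sigma$ is affine on the cell, so the combination is a common certificate.

Now let $x$ be a $\sigma$-node, so that $\bigcap_iL_i^-(x)=\{0\}$. At most $n$ of these subspaces, indexed by a set $J$, already intersect in $\{0\}$. For any $j$, the point $x$ is then a node for the convex envelopes indexed by $J\cup\{j\}$. Applying the claim to this subcollection gives $x\in P$ and $f_j(x)=f_j^-(x)$. Hence $F$ is exact from below.

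For sharpness, consider $x_1^2,\dots,x_n^2$ and $1-\|x\|^2$ on the unit ball. Their convex envelopes are $x_1^2,\dots,x_n^2$ and $0$. The Dirac measure attains all but the last, and the certificate $\mu_k(x)$ of Example 2.8 attains all but the $k$th. However, the functions sum to one, while their envelopes sum to zero at the origin. No certificate attains all $n+1$ there. □

## 5 Conclusions

We showed that individual envelopes can describe the convex hull of a continuous graph over a compact set only if the nonaffine functions are no more numerous than the variables. On strictly convex domains the bound is logarithmic. We found the exact maximum for continuous functions on spheres and for polynomials on balls. We also classified the polynomial collections with $n$ members on convex bodies and the multilinear collections with $n-1$ members on boxes, which settled exactness for monomials over any box.

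For merely continuous functions on the ball, our bounds place the maximum between $\lfloor\log_2(n+1)\rfloor$ and $1+\lfloor\log_2n\rfloor$. These values agree when $n+1$ is a power of two and otherwise differ by one. We have not determined the maximum in the latter case.
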